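\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Active learning under local smoothness:\\ minimax rates when the marginal density is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the regression function is $\alpha$-smooth with respect to the marginal distribution and the margin exponent is $\beta$, the best known rate of active learning in dimension $d$ is $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$, for $\alpha\beta<d$. A main reason for using this smoothness assumption is that it admits densities that are not bounded below. We determine how far the rate can be improved when the density is H\"older smooth of order $s$. A polynomial improvement is possible if and only if $1<\alpha\beta<ds/(d+s)$. In this range we find the minimax rate, up to constant factors, for every label budget and every pool size. For $s\ge d/2$ and a large enough pool it is $n^{-s(\beta+1)/(2s+d\beta)}$, which does not depend on $\alpha$. It is attained by an algorithm that chooses all its requests before seeing any label. We also obtain new minimax rates for passive learning and for H\"older continuous regression functions.
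\end{abstract}

\section{Introduction}

An active learner receives a pool of $w$ unlabeled points and may request the labels of $n$ of them. In nonparametric binary classification, its excess risk is usually described by the dimension $d$, the smoothness $\alpha$ of the regression function and the margin exponent $\beta$. The classical results assume that the marginal density is bounded below on its support \citep{minsker,lck}. \citet{ns20} replaced this hypothesis by the local smoothness assumption of \citet{cd}, which measures the variation of the regression function by the probability of balls. Their algorithm \texttt{KALLS} has the classical rate throughout the range $\alpha\beta<d$, and they motivate it by densities, such as the Gaussian, that are not bounded below.

Their argument that this rate is minimax imports a lower bound whose density jumps between zero and a positive value on many small sets. It says nothing about densities that approach zero smoothly. One might expect the distinction to be irrelevant, since the Bayes classifier depends only on the regression function. We show that it changes the exponent of the rate, and we find exactly when and by how much. For example, take $d=10$, $\alpha=1$, $\beta=2$ and a density of smoothness $20$. The guarantee of \texttt{KALLS} is $n^{-3/10}$. The minimax rate is $n^{-1}$, and even a passive learner can reach $n^{-3/5}$.

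Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:rates} discusses the known rates. Section~\ref{sec:algo} describes our algorithm, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Active learning setting}

Let $\X=[0,1]^d$, with the Euclidean metric $\rho$ and the balls $B(x,r)=\{z\in\X:\rho(x,z)<r\}$. A distribution $P$ on $\X\times\{0,1\}$ has marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. The Bayes classifier is $f^*=\one_{\eta\ge1/2}$, and the excess risk of a classifier $f$ is
\[
\mathcal E(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,dP_X .
\]
The pairs $(X_i,Y_i)_{i\le w}$ are i.i.d.\ with law $P$. The learner sees the pool $\K=(X_1,\dots,X_w)$, reveals at most $n\le w$ of the labels, possibly sequentially and at random, and outputs a classifier $\widehat f_{n,w}$. It does not know $P_X$. Passive learning is the case $n=w$. The minimax risk of a class $\mathcal P$ is
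\[
\mathcal M_{n,w}(\mathcal P)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P}\ \E\,\mathcal E(\widehat f_{n,w}).
\]

\subsection{Regularity, noise and density assumptions}

Throughout, $0<\alpha\le1$, $\beta\ge0$ and $s>0$.

\begin{definition}[H\"older continuity]
For all $x,z\in\operatorname{supp}(P_X)$,
\begin{equation}\label{H1}\tag{H1}
|\eta(x)-\eta(z)|\le L\rho(x,z)^\alpha .
\end{equation}
\end{definition}

\begin{definition}[Margin noise]
For all $t>0$,
\begin{equation}\label{H2}\tag{H2}
P_X(|\eta-1/2|\le t)\le Ct^\beta .
\end{equation}
\end{definition}

\begin{definition}[Local smoothness]
For all distinct $x,z\in\operatorname{supp}(P_X)$,
\begin{equation}\label{H3}\tag{H3}
|\eta(x)-\eta(z)|\le L\,P_X\big(B(x,\rho(x,z))\big)^{\alpha/d}.
\end{equation}
\end{definition}

\begin{definition}[Doubling probability]
For all $x\in\X$ and $r>0$,
\begin{equation}\label{H4}\tag{H4}
P_X(B(x,r))\le C_{db}\,P_X(B(x,r/2)).
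\end{equation}
\end{definition}

Assumptions \eqref{H2}--\eqref{H4} are those of \citet{ns20}. We add the following one, which places no lower bound on the density and no condition on the shape of its support.

\begin{definition}[Smooth density]
Let $D=\lceil s\rceil-1$. The marginal has a density $p\in C^D(\X)$ such that, for all $x,z\in\X$,
\begin{equation}\label{H5}\tag{H5}
|\partial^\nu p(x)|\le K\quad(|\nu|\le D),\qquad
|\partial^\nu p(x)-\partial^\nu p(z)|\le K\rho(x,z)^{s-D}\quad(|\nu|=D).
\end{equation}
\end{definition}

We consider three classes of distributions:
\begin{itemize}
\item $\mathcal P_s(\alpha,\beta)$, defined by \eqref{H2}, \eqref{H3} and \eqref{H5};
\item $\mathcal P'_s(\alpha,\beta)$, its subclass satisfying \eqref{H4};
\item $\mathcal H_s(\alpha,\beta)$, defined by \eqref{H1}, \eqref{H2} and \eqref{H5}.
\end{itemize}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on the parameters of the class.

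\section{Convergence rates in nonparametric active learning}\label{sec:rates}

\subsection{Previous work}

Under \eqref{H1} and \eqref{H2}, with $\alpha\beta<d$ and a density bounded below on a regular support, the minimax active rate is, up to logarithms,
\begin{equation}\label{eq:old}
n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}
\end{equation}
\citep{minsker,lck}, and the passive rate is
\begin{equation}\label{eq:oldpassive}
w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}
\end{equation}
\citep{at}. \citet{hanneke} obtained \eqref{eq:old} with nearest neighbors. \citet{cd} proved \eqref{eq:oldpassive} under \eqref{H2} and \eqref{H3} alone. \citet{ns20,ns21} gave the rate \eqref{eq:old} under local smoothness, with a matching lower bound when the density is not required to be smooth.

Under \eqref{H1} and \eqref{H2} with no lower bound on the density, the active and passive rates are slower. They are respectively
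\begin{equation}\label{eq:oldmild}
n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\qquad\text{and}\qquad w^{-\frac{\alpha(\beta+1)}{2\alpha+d+\alpha\beta}},
\end{equation}
the first up to logarithms \citep{lck,kyz,at}. None of these rates involves the smoothness of the density.

\subsection{Link with the cluster assumption}

\citet[Proposition~3.4]{at} observed that if $\alpha\beta>1$ and the density is bounded below, then $\eta$ cannot cross $1/2$ in the interior of the support. A smooth density allows a crossing, provided that it vanishes there. For instance, let $d\ge2$, let $m\ge2$ be even, and take
\[
p(x)\propto(2x_1-1)^m,\qquad \eta(x)=\tfrac12+\tfrac12\operatorname{sgn}(2x_1-1)\,|2x_1-1|^{\alpha(d+m)/d}.
\]
This distribution has full support. It satisfies \eqref{H3} by Lemma~\ref{lem:power} below, and \eqref{H2} with $\alpha\beta=d(m+1)/(d+m)>1$.

The argument of Audibert and Tsybakov shows more generally that, for $\alpha\beta>1$, the Bayes classifier is almost everywhere constant on each component of $\{p>0\}$. This is a form of the cluster assumption. \citet{rigollet} analyzed majority votes on estimated clusters at a fixed positive density level, for separated and regular clusters, counting only the risk on the clusters. Related uses of clusters appear in \citet{snz} and \citet{dh}. In our setting the components may be infinitely many, arbitrarily thin, and at distance zero from one another, and we must control the whole excess risk.

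\subsection{Contributions of the current work}

\begin{itemize}
\item For $1<\alpha\beta\le ds/(d+s)$, we determine $\mathcal M_{n,w}(\mathcal P_s(\alpha,\beta))$ up to constants for all $n\le w$. Except at the right endpoint, it improves polynomially on both \eqref{eq:old} and \eqref{eq:oldpassive}.
\item For all other values of $\alpha\beta<d$, we prove that \eqref{eq:old} and \eqref{eq:oldpassive} cannot be improved, even for smooth, doubling densities with full support.
\item For $1<\alpha\beta\le s$, we determine the minimax rate of $\mathcal H_s(\alpha,\beta)$. It improves polynomially on \eqref{eq:oldmild} when $\alpha\beta<s$.
\end{itemize}

The main tool is a procedure that certifies, from unlabeled data, a region on which $p>0$. The region has few components and misses very little probability. Several of its ingredients come from elsewhere. Counting components through local polynomial approximation goes back to \citet{yomdin}. That a smooth density can be estimated more accurately where it is small was exploited by \citet{pr}. Our use of a simplex of maximal volume is the barycentric spanner of \citet{ak}. Finally, on the uncertified region we use a 1-NN rule whose prototypes are labeled by their neighbors, as in \citet{hanneke} and \citet{ns20}.

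\section{\texttt{CAVE} algorithm}\label{sec:algo}

\subsection{Setting}

The algorithm \texttt{CAVE} (Certify And VotE) takes the parameters of the class and an accuracy $\epsilon\in(0,1)$. Put
\begin{equation}\label{eq:betastar}
\beta^*=\frac{ds}{\alpha(d+s)},
\end{equation}
and assume $1/\alpha<\beta\le\beta^*$. Let $\mathcal D_j$ be the family of open dyadic cubes of side $h_j=2^{-j}$ in $\X$. Let $j_0\le j_1$ be the smallest integers such that
\[
h_{j_0}^s\le\epsilon^{\beta/(\beta+1)},\qquad h_{j_1}^s\le\epsilon^{\beta^*/(\beta^*+1)} .
\]
For $j_0\le j\le j_1$ set
\[
\Delta_j=\epsilon/h_j^s,\qquad k_j=\lceil\Delta_j^{-2}\rceil .
\]
The region left uncertified at level $j$ will have probability $O(h_j^s)$, so margins below $\Delta_j$ can be neglected on it. We take four disjoint blocks $\K_1,\dots,\K_4$ of the pool, each of size $w'=\lfloor w/4\rfloor$.

\subsection{Algorithm}

The subroutine \texttt{Certify} uses $\K_1$ to assign an open set $G_Q\subset Q$ to each dyadic cube $Q$. Tied or empty votes return $1$.

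\begin{enumerate}
\item Start with $U=\X$. For $j=j_0,\dots,j_1$, do the following. For every $Q\in\mathcal D_j$ and every connected component $\Gamma$ of $G_Q$, declare $\Gamma\cap U$ a \emph{piece of level $j$} if it is nonempty. Then remove these pieces from $U$.
\item In each piece of level $j$, request the labels of the first $k_j$ points of $\K_2$ that it contains, or of all of them if there are fewer. On this piece, let $\tilde f$ be their majority.
\item For $z$ in the final set $U$, let $\tilde f(z)$ be the majority label of the $k_{j_1}$ nearest neighbors of $z$ in $\K_4$. Call the first $\lceil h_{j_1}^{-d-s}\rceil$ points of $\K_3$ \emph{prototypes}. Request only the labels needed to evaluate $\tilde f$ at the prototypes in $U$.
\item Output $\widehat f_{n,w}(x)=\tilde f(x)$ for $x\notin U$, and $\widehat f_{n,w}(x)=\tilde f(Z(x))$ for $x\in U$, where $Z(x)$ is the prototype nearest to $x$.
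\end{enumerate}
The list of requests depends only on the unlabeled pool. If it is longer than $n$, or if a block is too small for Step~3, the algorithm requests nothing and outputs $0$.

\subsection{\texttt{Certify} subroutine}

Let $N=\binom{D+d}{d}$ be the dimension of the space of polynomials of degree at most $D$. By equivalence of norms and scaling, there is $\kappa=\kappa(d,s)\ge1$ such that each such polynomial $S$ satisfies, on each cube $Q$ of side $h$,
\begin{equation}\label{eq:norms}
\sup_Q|S|\le\kappa h^{-d}\int_Q|S|,\qquad \sup_Q|\nabla S|\le\kappa h^{-1}\sup_Q|S| .
\end{equation}
Set $\theta=1/(800N\kappa)$. Let $\mathcal G_h$ be the finite set of these polynomials whose coefficients lie in $h^s\mathbb Z\cap[-K_1,K_1]$. We choose $K_1=K_1(d,s,K)\ge1$ so that, under \eqref{H5}, each dyadic cube $Q$ of side $h$ has a polynomial $T_Q\in\mathcal G_h$ with
\begin{equation}\label{eq:taylor}
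\sup_Q|p-T_Q|\le K_1h^s .
\end{equation}
To obtain $T_Q$, round the coefficients of a Taylor polynomial of $p$.

The \emph{test sets} of $Q$ are the subsets of $Q$ of the forms
\[
\{S\le8K_1h^s\},\qquad\{\pm2N(S'-S)\ge S\},\qquad\{S'>S\},\qquad S,S'\in\mathcal G_h .
\]
Let $\widehat\mu$ be the empirical measure of $\K_1$. Call $S\in\mathcal G_h$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big|\int_AS-\widehat\mu(A)\Big|\le2\theta\,\widehat\mu(A)+3K_1h^{d+s}\qquad\text{for every test set $A$ of $Q$.}
\end{equation}
If no polynomial is admissible, return $G_Q=\emptyset$. Otherwise let $N'\le N$ be the dimension of the affine hull of the admissible polynomials. Choose admissible $S_0,\dots,S_{N'}$ that span a simplex of maximal $N'$-dimensional volume, and return
\begin{equation}\label{eq:GQ}
G_Q=\big\{x\in Q:\ S_0(x)>8K_1h^s,\quad 2N|S_i(x)-S_0(x)|<S_0(x)\ \text{ for }1\le i\le N'\big\}.
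\end{equation}

\section{Theoretical motivations}\label{sec:theory}

\subsection{Main results}

For $b>0$ and $1\le n\le w$, define
\begin{equation}\label{eq:psi}
\psi_{n,w}(b)=n^{-\frac{s(b+1)}{2s+db}}+w^{-\frac{s(b+1)}{2s+(d+s)b}},\qquad
\Psi_{n,w}=\max\{\psi_{n,w}(\beta),\,\psi_{n,w}(\beta^*)\}.
\end{equation}
The upper bounds below hold for all values of $L,C,K$. The lower bounds hold once the constants of the class exceed thresholds that depend only on $d,\alpha,\beta,s$, and on $\delta$ where it appears.

\begin{theorem}[Minimax rate under local smoothness]\label{thm:main}
Let $1/\alpha<\beta\le\beta^*$, with $\beta^*$ as in \eqref{eq:betastar}. For all $1\le n\le w$,
\[
\mathcal M_{n,w}(\mathcal P_s(\alpha,\beta))\asymp\Psi_{n,w}.
\]
The upper bound is attained by \texttt{CAVE}. The lower bound holds even if $P_X$ is known.
\end{theorem}

\begin{theorem}[Lower bounds for doubling marginals]\label{thm:doubling}
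Let $\alpha\beta<d$.
\begin{enumerate}
\item If $\alpha\beta\le1$ or $\beta>\beta^*$, then
\[
\mathcal M_{n,w}(\mathcal P'_s(\alpha,\beta))\gtrsim n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}+w^{-\frac{\alpha(\beta+1)}{2\alpha+d}} .
\]
\item If $1/\alpha<\beta\le\beta^*$ and $\delta>0$, then $\Psi_{n,w}^{1+\delta}\lesssim\mathcal M_{n,w}(\mathcal P'_s(\alpha,\beta))\lesssim\Psi_{n,w}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimax rate under H\"older continuity]\label{thm:holder}
Let $1<\alpha\beta\le s$, and define $\Psi_{n,w}$ with $\beta^*=s/\alpha$ in place of \eqref{eq:betastar}. Then $\mathcal M_{n,w}(\mathcal H_s(\alpha,\beta))\asymp\Psi_{n,w}$.
\end{theorem}

We make four remarks on these statements.
\begin{enumerate}
\item The exponents in \eqref{eq:psi} are monotone in $b$. The term in $n$ is largest at $b=\beta$ if $s\ge d/2$, and at $b=\beta^*$ if $s\le d/2$. For the term in $w$ the change occurs at $s=d$. Thus each exponent is independent of $\alpha$ on one side of its transition, and independent of $\beta$ on the other.

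\item With $\beta^*$ from \eqref{eq:betastar}, the two terms of $\psi_{n,w}(\beta^*)$ are \eqref{eq:old} and \eqref{eq:oldpassive} evaluated at $\beta^*$. Also, $\beta<\beta^*$ is equivalent to $d\beta/s<d/\alpha-\beta$. Hence both exponents improve strictly when $1/\alpha<\beta<\beta^*$. Together with Theorem~\ref{thm:doubling}, this shows that for $\alpha\beta<d$ the rate \eqref{eq:old} can be improved polynomially on $\mathcal P_s(\alpha,\beta)$ \emph{if and only if}
\[
1<\alpha\beta<\frac{ds}{d+s}.
\]
The improvement needs a smaller pool than \texttt{KALLS} does.

\item For fixed $1<\alpha\beta<d$, the exponent of $n$ tends to $(\beta+1)/2$ as $s\to\infty$, and the dimension disappears. For $\alpha\beta\le1$, no value of $s$ helps.

\item The terms of $\psi_{n,w}(\beta)$ have the form of the active and passive rates of \citet{kolt} and \citet{tsy} for a given class of decision sets with entropy exponent $d/s$. Here no class of decision sets is given and no disagreement coefficient is assumed bounded. For $s<d/2$ and $\beta<\beta^*$, our lower bound shows that neither of these two rates is attainable.
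\end{enumerate}

\subsection{Proof sketch}

\begin{enumerate}
\item \textbf{Certifying positivity.} With high probability $T_Q$ is admissible. Its barycentric coordinates in the maximal simplex are then at most $1$ in absolute value, so the few inequalities in \eqref{eq:GQ} force $p>0$. Two admissible polynomials can differ by a fixed proportion only on a set of probability $O(h^{d+s})$. This bounds the probability of $Q\setminus G_Q$, however large the density is elsewhere in $Q$.

\item \textbf{Counting the pieces.} A cube that supplies a piece contains a subcube of comparable size that is entirely certified a bounded number of levels later. Hence, if $J_j$ is the number of pieces of level $j$, then $\sum_jJ_jh_j^d\lesssim1$. This is why no logarithm appears, even at $s=d/2$ or $s=d$.

\item \textbf{Labeling the instance space.} The Bayes classifier is almost everywhere constant on each piece. The margin assumption controls the risk at level $j_0$, and each later piece contributes $O(\epsilon h_j^d)$. After level $j_1$, the remaining set is light enough for nearest neighbors.

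\item \textbf{Lower bounds.} We place many balls with independent signs in a slab of low density. For $\alpha\beta>1$ the density vanishes to high order on their boundaries. At scale $h$, smoothness then caps the density at $h^s$, which produces the threshold $\beta^*$. For $\alpha\beta\le1$ the density need not vanish, and there is no cap.
\end{enumerate}

\section{Conclusion and future work}\label{sec:conclusion}

For densities of smoothness $s$, the known rate of active learning under local smoothness can be improved polynomially exactly when $1<\alpha\beta<ds/(d+s)$. In this range the minimax rate is \eqref{eq:psi}, and one batch of requests attains it.

The improvement uses \eqref{H2} at arbitrarily small $t$, and it would be useful to know how it degrades when \eqref{H2} holds only above a cutoff. Our algorithm needs the parameters of the class and searches over many polynomials, so adaptive and practical versions remain to be found. We have also not determined the exact exponent for a fixed doubling constant: Theorem~\ref{thm:doubling} gives only its limit as the constants of the class grow.

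\begin{thebibliography}{99}
\bibitem[Audibert and Tsybakov(2007)]{at} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35:608--633, 2007.
\bibitem[Awerbuch and Kleinberg(2008)]{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem[Chaudhuri and Dasgupta(2014)]{cd} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NIPS}, 2014.
\bibitem[Dasgupta and Hsu(2008)]{dh} S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. \emph{ICML}, 2008.
\bibitem[Devroye et~al.(1996)]{dgl} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Hanneke(2018)]{hanneke} S. Hanneke. Nonparametric active learning, part 1: Smooth regression functions. Manuscript, 2018.
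\bibitem[Koltchinskii(2010)]{kolt} V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem[Kpotufe et~al.(2022)]{kyz} S. Kpotufe, G. Yuan and Y. Zhao. Nuances in margin conditions determine gains in active learning. \emph{AISTATS}, 2022.
\bibitem[Locatelli et~al.(2017)]{lck} A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. \emph{COLT}, 2017.
\bibitem[Minsker(2012)]{minsker} S. Minsker. Plug-in approach to active learning. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem[Ndjia Njike and Siebert(2020)]{ns20} B. Ndjia Njike and X. Siebert. K-NN active learning under local smoothness assumption. arXiv preprint, January 2020.
\bibitem[Ndjia Njike and Siebert(2021)]{ns21} B. Ndjia Njike and X. Siebert. Nonparametric adaptive active learning under local smoothness condition. arXiv:2102.11077, 2021.
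\bibitem[Patschkowski and Rohde(2016)]{pr} T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Rigollet(2007)]{rigollet} P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem[Singh et~al.(2008)]{snz} A. Singh, R. Nowak and X. Zhu. Unlabeled data: Now it helps, now it doesn't. \emph{NIPS}, 2008.
\bibitem[Tsybakov(2004)]{tsy} A.~B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Warren(1968)]{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Yomdin(1985)]{yomdin} Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. \emph{Topology}, 24, 1985.
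\end{thebibliography}

\appendix

\section{Detailed proof of the upper bounds}

\subsection{Notations}

In both appendices we write $\mu=P_X$, $g=\eta-1/2$ and $a=\alpha/d$. In this one we assume $\alpha\beta>1$. We use two classical results.
\begin{itemize}
\item \citep{warren} The complement in $\mathbb R^d$ of the union of the zero sets of $r$ polynomials of degree at most $r'$ has a number of connected components bounded in terms of $d,r,r'$ only.
\item (Stone's lemma; \citealp[Lemma~5.3]{dgl}) Let $X\sim\mu$, and let $Z(X)$ be its nearest neighbor in an independent i.i.d.\ sample from $\mu$. Then $\E\varphi(Z(X))\le c_d\,\E\varphi(X)$ for every integrable $\varphi\ge0$, where $c_d$ depends only on $d$.
\end{itemize}
Ties in distance and boundaries of cubes have probability zero, since $\mu$ has a density. Define
\[
n_\epsilon=\max_{j_0\le j\le j_1}h_j^{-d}\Delta_j^{-2},\qquad
w_\epsilon=\max_{j_0\le j\le j_1}h_j^{-d-s}\Delta_j^{-2}.
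\]
We prove the upper bound in the following form.

\begin{proposition}\label{prop:upper}
Let $1/\alpha<\beta\le\beta^*$. There are constants $c_0,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, $n\ge c_0n_\epsilon$ and $w\ge c_0w_\epsilon$, then \texttt{CAVE} satisfies $\E\,\mathcal E(\widehat f_{n,w})\lesssim\epsilon$ for every $P\in\mathcal P_s(\alpha,\beta)$.
\end{proposition}

The quantities maximized in $n_\epsilon$ and $w_\epsilon$ are geometric in $j$, so the maxima occur at $j_0$ or $j_1$. Therefore
\[
n_\epsilon\asymp\max_{b\in\{\beta,\beta^*\}}\epsilon^{-\frac{2s+db}{s(b+1)}},\qquad
w_\epsilon\asymp\max_{b\in\{\beta,\beta^*\}}\epsilon^{-\frac{2s+(d+s)b}{s(b+1)}} .
\]
Taking for $\epsilon$ a large constant multiple of $\Psi_{n,w}$ gives the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:doubling}. If this $\epsilon$ exceeds $\epsilon_0$, those bounds are trivial.

From the definitions,
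\begin{equation}\label{eq:scales}
\Delta_{j_0}^{\beta+1}\asymp\epsilon,\qquad \Delta_{j_1}\asymp\epsilon^{1/(\beta^*+1)}\asymp h_{j_1}^{s/\beta^*}.
\end{equation}
We take $\epsilon_0$ small and $c_0$ large, so that all $\Delta_j\le1$ and $w'\ge2w_\epsilon$. The blocks are then large enough for Step~3.

\subsection{The Bayes classifier on a region of positive density}

The next lemma is a local form of Proposition~3.4 of \citet{at}.

\begin{lemma}\label{lem:pure}
Let $P$ belong to $\mathcal P_s(\alpha,\beta)$ or $\mathcal H_s(\alpha,\beta)$, with $\alpha\beta>1$. If $p>0$ on a connected open set $\Gamma\subset(0,1)^d$, then $g>0$ almost everywhere on $\Gamma$, or $g<0$ almost everywhere on $\Gamma$.
\end{lemma}

\begin{proof}
Since $\mu(B(x,r))\le K(2r)^d$, in either class $g$ is $\alpha$-H\"older on $\Gamma$, with some constant $L'$. Let $B$ be an open ball whose closure lies in $\Gamma$, so that $\inf_Bp>0$. Suppose that $g(x)>0>g(z)$ for some $x,z\in B$. There is $t_0>0$ such that, for all sufficiently small $y$ orthogonal to $z-x$, the segment $[x+y,z+y]$ lies in $B$, with $g>t_0$ at one end and $g<-t_0$ at the other.

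Each such segment contains a zero of $g$. For $t<t_0$ it therefore contains an interval of length $(t/L')^{1/\alpha}$ on which $|g|\le t$. By Fubini's theorem, $\mu(|g|\le t)\ge ct^{1/\alpha}$ with $c>0$ independent of $t$. This contradicts \eqref{H2} as $t\to0$.

So every point of $\Gamma$ has a neighborhood on which $g\ge0$ or one on which $g\le0$. It cannot have both, because $\mu(g=0)=0$. Connectedness finishes the proof.
\end{proof}

\subsection{Guarantees for \texttt{Certify}}

For a cube $Q$ of side $h$, write $q=h^{d+s}$. Let $E_1$ be the event that
\begin{equation}\label{eq:E1}
|\widehat\mu(A)-\mu(A)|\le\theta\mu(A)+q
\end{equation}
for every cube of level $j_0\le j\le j_1$ and each of its test sets $A$. By Bernstein's inequality, one such inequality fails with probability at most $2\exp(-\theta w'q/3)$. Here $w'q\ge\Delta_{j_1}^{-2}\asymp\epsilon^{-2/(\beta^*+1)}$, and the number of inequalities is polynomial in $1/\epsilon$. Hence $\Pr(E_1^c)\lesssim\epsilon$. On $E_1$, each test set satisfies
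\begin{equation}\label{eq:E1b}
\mu(A)\le2\widehat\mu(A)+2q,\qquad\widehat\mu(A)\le2\mu(A)+q,\qquad|\widehat\mu(A)-\mu(A)|\le2\theta\widehat\mu(A)+2q .
\end{equation}

\begin{lemma}\label{lem:certify}
On $E_1$, each cube $Q$ of level between $j_0$ and $j_1$, of side $h$, has the following properties.
\begin{enumerate}
\item The set $G_Q$ has $O(1)$ components, and on it $T_Q>4K_1h^s$ and $p>0$.
\item $\mu(Q\setminus G_Q)\lesssim h^{d+s}$.
\item Let $\Lambda=700N\kappa K_1$. If $H/4\le p\le2H$ on $Q$ for some $H\ge\Lambda h^s$, then $G_Q=Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:E1b}, the polynomial $T=T_Q$ is admissible.

(1) The set $G_Q$ is defined by at most $2d+2N+1$ strict polynomial inequalities of degree at most $\max(D,1)$. It is a union of components of the complement of their zero sets, so Warren's bound applies.

Write $T=\sum_{i=0}^{N'}c_iS_i$ with $\sum_ic_i=1$. Replacing the vertex $S_i$ by $T$ multiplies the volume of the simplex by $|c_i|$, so $|c_i|\le1$. On $G_Q$ this gives
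\[
|T-S_0|\le\sum_{i=1}^{N'}|S_i-S_0|\le S_0/2 .
\]
Thus $T\ge S_0/2>4K_1h^s$, and $p>0$ by \eqref{eq:taylor}.

(2) The set $Q\setminus G_Q$ is a union of at most $2N+1$ test sets. For $A=\{S_0\le8K_1h^s\}$, admissibility gives
\[
(1-2\theta)\widehat\mu(A)-3K_1q\le\int_AS_0\le8K_1q .
\]
For $A=\{\pm2N(S_i-S_0)\ge S_0\}$, it gives
\[
(1-2\theta)\widehat\mu(A)-3K_1q\le\int_AS_0\le2N\Big|\int_A(S_i-S_0)\Big|\le4N\big(2\theta\widehat\mu(A)+3K_1q\big).
\]
Since $2\theta(4N+1)\le1/2$, in both cases $\widehat\mu(A)\lesssim q$. Then $\mu(A)\lesssim q$ by \eqref{eq:E1b}.

(3) Let $S$ be admissible. Apply \eqref{eq:adm} to $S$ and to $T$ on the test sets $\{S>T\}$ and $\{T>S\}$, and use \eqref{eq:E1b}. We get
\[
\int_Q|S-T|\le4\theta(2\mu(Q)+2q)+12K_1q\le16\theta Hh^d+13K_1q .
\]
By \eqref{eq:norms} and \eqref{eq:taylor},
\[
\sup_Q|S-p|\le16\kappa\theta H+14\kappa K_1h^s\le\frac H{25N}.
\]
Hence $S_0\ge0.21H>8K_1h^s$ and $2N|S_i-S_0|\le0.16H$ throughout $Q$.
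\end{proof}

\subsection{Counting the pieces}

\begin{lemma}\label{lem:pieces}
Let $J_j$ be the number of pieces of level $j$. On $E_1$:
\begin{enumerate}
\item each piece of level $j>j_0$ has probability $O(h_j^{d+s})$;
\item the final set $U$ satisfies $\mu(U\cap Q)\lesssim h_{j_1}^{d+s}$ for $Q\in\mathcal D_{j_1}$, and so $\mu(U)\lesssim h_{j_1}^s$;
\item $\sum_{j=j_0}^{j_1}J_jh_j^d\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A piece of level $j>j_0$ lies in $Q\setminus G_Q$ for some $Q\in\mathcal D_{j-1}$, and $U\cap Q\subset Q\setminus G_Q$ for $Q\in\mathcal D_{j_1}$. So (1) and (2) follow from Lemma~\ref{lem:certify}(2).

For (3), call $Q\in\mathcal D_j$ \emph{productive} if it contains a piece of level $j$. By Lemma~\ref{lem:certify}(1), it suffices to bound the sum of the volumes of the productive cubes. Fix positive integers $r_1\le r_2$ with $\kappa\sqrt d\,2^{-r_1}\le1/2$ and $\Lambda2^{-r_2s}\le4$.

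Let $Q\in\mathcal D_j$ be productive and put $H=\sup_QT_Q$. Then $H>4K_1h_j^s$. Since $T_Q\ge-K_1h_j^s$ on $Q$, we also have $H=\sup_Q|T_Q|$. Choose a dyadic subcube $Q^\flat\subset Q$ of level $j+r_1$ whose closure contains a point where $T_Q=H$. By \eqref{eq:norms}, $T_Q\ge H/2$ on $Q^\flat$, and so $H/4\le p\le2H$ there.

If $j+r_2\le j_1$, Lemma~\ref{lem:certify}(3) shows that each subcube of $Q^\flat$ of level $j+r_2$ is entirely removed from $U$ by the end of that level. Consequently no productive cube of level greater than $j+r_2$ meets $Q^\flat$. If $j+r_2>j_1$, there is no such productive cube at all. Since cubes of the same level are disjoint, each point belongs to $Q^\flat$ for at most $r_2+1$ productive cubes $Q$. The sum of the volumes of the productive cubes is therefore at most $2^{dr_1}(r_2+1)$.
\end{proof}

\subsection{Label the instance space}

We condition on $\K_1$ and assume $E_1$. In this subsection we ignore the budget $n$. We use the following inequality, valid for real $b,b'$ and $y\in\{0,1\}$:
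\begin{equation}\label{eq:transfer}
|b|\,\one\{y\ne\one_{b\ge0}\}\le|b-b'|+|b'|\,\one\{y\ne\one_{b'\ge0}\}.
\end{equation}
It is the triangle inequality if $\one_{b\ge0}=\one_{b'\ge0}$. Otherwise it holds because $|b|\le|b-b'|$.

\paragraph{One vote.} Let $\mu(A)>0$ and $\gamma_A=|\int_Ag\,d\mu|/\mu(A)$. The number $N_A$ of points of $\K_2$ in $A$ is binomial with parameters $w'$ and $\mu(A)$. Given $N_A$, their labels are i.i.d.\ with mean $1/2\pm\gamma_A$. By Hoeffding's inequality, the majority of the first $\min(k,N_A)$ labels disagrees with the sign of $\int_Ag\,d\mu$ with probability at most
\[
\E e^{-2\min(k,N_A)\gamma_A^2}\le e^{-2k\gamma_A^2}+e^{-w'\mu(A)\gamma_A^2}.
\]
Here we used $1-e^{-2\gamma^2}\ge\gamma^2$ for $\gamma\le1/2$. Put
\begin{equation}\label{eq:vote}
R_A=\mu(A)\gamma_A\big(e^{-2k\gamma_A^2}+e^{-w'\mu(A)\gamma_A^2}\big)\le\frac{\mu(A)}{\sqrt k}+\sqrt{\frac{\mu(A)}{w'}} .
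\end{equation}
By Lemmas~\ref{lem:pure} and~\ref{lem:certify}(1), $g$ has almost everywhere one sign on each piece $A$. Hence $\gamma_A$ is the mean of $|g|$ on $A$, and the expected excess risk on $A$ is at most $2R_A$.

\paragraph{Pieces of level $j>j_0$.} We have $\mu(A)\lesssim h_j^{d+s}$, $k_j\ge\Delta_j^{-2}$ and $w'\ge h_j^{-d-s}\Delta_j^{-2}$. So \eqref{eq:vote} gives
\begin{equation}\label{eq:small}
R_A\lesssim h_j^{d+s}\Delta_j=\epsilon h_j^d .
\end{equation}
By Lemma~\ref{lem:pieces}(3), these pieces contribute $O(\epsilon)$ in total.

\paragraph{Pieces of level $j_0$.} Write $\Delta=\Delta_{j_0}$ and $h=h_{j_0}$. If $\gamma_A\le t$, then $|g|\le2t$ on at least half of the mass of $A$. By \eqref{H2},
\[
\sum_{A:\gamma_A\le t}\mu(A)\le2C(2t)^\beta .
\]
The pieces with $\gamma_A\le\Delta$ thus contribute $O(\Delta^{\beta+1})$. Group the others according to $2^i\Delta<\gamma_A\le2^{i+1}\Delta$. The first terms of their $R_A$ sum to at most a constant times
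\[
\sum_{i\ge0}(2^{i+1}\Delta)^{\beta+1}e^{-2\cdot4^i}\lesssim\Delta^{\beta+1}.
\]
Since $e^{-x}\le1/x$, their second terms sum to at most $J_{j_0}/(w'\Delta)\lesssim h^s\Delta=\epsilon$. By \eqref{eq:scales}, level $j_0$ contributes $O(\epsilon)$.

\paragraph{The remaining set.} Now write $h=h_{j_1}$, $\Delta=\Delta_{j_1}$ and $k=k_{j_1}$. By \eqref{eq:betastar} and \eqref{eq:scales}, $h^{a(d+s)}\asymp\Delta$. Fix $z\in\operatorname{supp}(\mu)$. For $X\sim\mu$, the variable $\mu(B(z,\rho(z,X)))$ is uniform on $[0,1]$. The ball that reaches the $k$-th neighbor of $z$ in $\K_4$ therefore has expected mass $k/(w'+1)\le h^{d+s}$. Let $\widehat\eta(z)$ be the mean label of these $k$ neighbors. By \eqref{H3} and Jensen's inequality,
\[
\E|\widehat\eta(z)-\eta(z)|\le\frac1{2\sqrt k}+Lh^{a(d+s)}\lesssim\Delta .
\]
By \eqref{eq:transfer}, the expected excess risk of $\tilde f$ on $U$ is $O(\mu(U)\Delta)=O(\epsilon)$. Adding the pieces gives $\E\,\mathcal E(\tilde f)\lesssim\epsilon$.

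The same argument for the nearest prototype gives $\E|g(x)-g(Z(x))|\le Lh^{a(d+s)}\lesssim\Delta$ for $x\in\operatorname{supp}(\mu)$. Let $\varphi=|g|\,\one\{\tilde f\ne f^*\}$, which is independent of $\K_3$. By \eqref{eq:transfer} and Stone's lemma,
\[
\E\int_U|g|\,\one\{\widehat f_{n,w}\ne f^*\}\,d\mu\lesssim\mu(U)\Delta+\E\varphi(Z(X))\lesssim\epsilon+\E\,\mathcal E(\tilde f)\lesssim\epsilon .
\]
Since $\widehat f_{n,w}=\tilde f$ outside $U$, we conclude that $\E\,\mathcal E(\widehat f_{n,w})\lesssim\epsilon$.

\subsection{Label complexity}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
On $E_1$, the number of requests in Step~2 is at most
\[
\sum_jJ_jk_j\le2n_\epsilon\sum_jJ_jh_j^d\lesssim n_\epsilon .
\]
Given $\K_1$, the number of prototypes in $U$ is binomial. By Lemma~\ref{lem:pieces}(2), its mean is at most $ch_{j_1}^{-d}$ for a constant $c$. By Chernoff's bound, it exceeds $2ch_{j_1}^{-d}$ with probability at most $\exp(-ch_{j_1}^{-d}/3)\lesssim\epsilon$. Otherwise Step~3 makes at most $2ch_{j_1}^{-d}k_{j_1}\lesssim n_\epsilon$ requests.

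For $c_0$ large, the probability that $E_1$ fails or that the budget is exceeded is thus $O(\epsilon)$. Since $\mathcal E\le1$, the previous subsection completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:holder}]
Run Steps~1 and~2 with $\beta^*=s/\alpha$. The lemmas and the analysis of the pieces are unchanged. Replace Steps~3 and~4 by a vote as in Step~2, with $k_{j_1}$ labels, on each set $A=U\cap Q$, $Q\in\mathcal D_{j_1}$. This takes at most $2n_\epsilon$ further labels.

Apply \eqref{eq:transfer} with $b=g(x)$ and with $b'$ the mean of $g$ on $A$. By \eqref{H1}, the expected excess risk on $A$ is $O(\mu(A)h_{j_1}^\alpha+R_A)$. Here $h_{j_1}^\alpha\asymp\Delta_{j_1}$ by \eqref{eq:scales}, and \eqref{eq:small} applies by Lemma~\ref{lem:pieces}(2). Each of the $h_{j_1}^{-d}$ sets thus contributes $O(\epsilon h_{j_1}^d)$. So Proposition~\ref{prop:upper} holds for this variant on $\mathcal H_s(\alpha,\beta)$, and the bound follows as before.
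\end{proof}

\section{Detailed proof of the lower bounds}

\subsection{A source of locally smooth functions}

Write $[y]^\omega=\operatorname{sgn}(y)|y|^\omega$, and use the convention $0^0=1$.

\begin{lemma}\label{lem:power}
Let $\phi:\X\to\mathbb R$ be $1$-Lipschitz, $m\ge0$ and $\omega=a(d+m)$. For all $x,z\in\X$,
\[
\big|[\phi(x)]^\omega-[\phi(z)]^\omega\big|\le c(d,\alpha,m)\Big(\int_{B(x,\rho(x,z))}|\phi|^m\Big)^a .
\]
\end{lemma}

\begin{proof}
Let $r=\rho(x,z)$, $F=\max(|\phi(x)|,|\phi(z)|)$ and $\tau=|\phi(x)-\phi(z)|\le\min(r,2F)$. We may assume $\tau>0$. Since $\omega\ge\alpha$, the map $y\mapsto[y]^\omega$ is $\alpha$-H\"older on $[-1,1]$. By homogeneity, the left side is at most a constant times $F^{\omega-\alpha}\tau^\alpha=(F^m\tau^d)^a$.

The set $B(x,r)$ is convex and has volume $\gtrsim r^d$. Shrink it by the factor $\tau/(8r)$ toward whichever of $x,z$ has $|\phi|=F$. The image lies in the closure of $B(x,r)$ and has volume $\gtrsim\tau^d$. It is within distance $\tau/4\le F/2$ of that point, so $|\phi|\ge F/2$ on it. The integral is therefore $\gtrsim F^m\tau^d$.
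\end{proof}

\subsection{The family of distributions}

Fix an even integer $m\ge s$ and define the following exponents.
\begin{itemize}
\item For $\mathcal P_s$ and $\mathcal P'_s$, where $\alpha\beta<d$, let $m_1=m$ if $\alpha\beta>1$ and $m_1=0$ if $\alpha\beta\le1$. Let $\omega=a(d+m)$ and $\omega_1=a(d+m_1)$.
\item For $\mathcal H_s$, let $m_1=m$ and $\omega=\omega_1=1$.
\end{itemize}
We take $m$ large enough that
\begin{equation}\label{eq:m}
m+1\ge\omega\beta,\qquad m_1+1\ge\omega_1\beta .
\end{equation}
In the first case this is possible because $a\beta<1$; when $m_1=0$, the second inequality reads $\alpha\beta\le1$. Next fix $t\in[0,m]$, $\vartheta\in\{0,1/m\}$ and $\zeta>0$ such that
\begin{equation}\label{eq:constraints}
t\ge s\ \text{ unless }m_1=0,\qquad t(1+\vartheta)\ge\zeta\beta,\qquad
\zeta\ge\begin{cases}a(d+t)&\text{for }\mathcal P_s,\mathcal P'_s,\\ \alpha&\text{for }\mathcal H_s.\end{cases}
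\end{equation}
From now on, constants may depend on these fixed numbers.

For $h=2^{-j}$ with $j\ge1$, put $\lambda=h^t$ and $\Delta=h^\zeta$. Let $\ell$ be the largest integer power of $2$ not exceeding $\min(1/2,\lambda^\vartheta)$. Then
\begin{equation}\label{eq:ell}
h\le\ell,\qquad \lambda^{1/m}\le\lambda^\vartheta\le2\ell,\qquad\lambda\ell\le\Delta^\beta .
\end{equation}
Cut the slab $\{x_1\le\ell\}$ into $M=\ell h^{-d}$ cubes of side $h$. Let $B_1,\dots,B_M$ be the open balls of radius $h/4$ with the same centers. Define
\[
u(x)=(x_1-\ell)_+,\qquad v(x)=\min\Big\{1,\ \frac8h\operatorname{dist}\Big(x,\bigcup_i\partial B_i\Big)\Big\}.
\]
The set $\{v<1\}$ consists of disjoint shells inside these cubes, so $v=1$ wherever $u>0$.

If $m_1=0$, let $\chi\equiv1$. Otherwise fix a $C^\infty$ function $\chi$ on $[0,1]$ that is positive on $(0,1]$, equals $y^m$ for $y\le1/4$, and equals $1$ for $y\ge1/2$. In both cases $\chi(v)\asymp v^{m_1}$. For $\sigma\in\{-1,1\}^M$, let $\sigma(x)=\sigma_i$ on $B_i$ and $\sigma(x)=1$ elsewhere. Define $P_\sigma$ by
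\[
p\propto\chi(v)(\lambda+u^m)=\lambda\chi(v)+u^m,\qquad
\eta_\sigma(x)=\frac12+\frac18\big(\Delta\,\sigma(x)v(x)^{\omega_1}+u(x)^\omega\big).
\]
The normalizing constant of $p$ is $\asymp1$, because $\ell\le1/2$. Also $\eta_\sigma\in[1/4,3/4]$.

\begin{lemma}\label{lem:member}
With constants independent of $h$ and $\sigma$, the distribution $P_\sigma$ satisfies \eqref{H2}, \eqref{H5}, and \eqref{H3} or \eqref{H1} according to the class. If $\vartheta=1/m$, it also satisfies \eqref{H4}.
\end{lemma}

\begin{proof}
\emph{Smoothness of the density.} Since $m$ is even, $\chi(v)$ is $C^\infty$, and its derivatives of order $i$ are $O(h^{-i})$. Its derivatives of order $D$ therefore vary by $O(h^{-D}\min(1,r/h))=O(h^{-s}r^{s-D})$ over a distance $r$. By \eqref{eq:constraints}, either $\lambda\le h^s$ or $\chi$ is constant. The function $u^m$ has bounded Lipschitz derivatives up to order $m-1\ge D$. This proves \eqref{H5}.

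\emph{Smoothness of the regression function.} The functions $u$ and $h\sigma v/8$ are $1$-Lipschitz, since $\sigma$ changes sign only where $v=0$. Let $B=B(x,\rho(x,z))$. For $\mathcal P_s$ and $\mathcal P'_s$, apply Lemma~\ref{lem:power} to these two functions, with exponents $m$ and $m_1$. This gives
\[
|\eta_\sigma(x)-\eta_\sigma(z)|\lesssim\Big(\int_Bu^m\Big)^a+\Delta\Big(h^{-d}\int_Bv^{m_1}\Big)^a
\lesssim\Big(1+\frac{\Delta}{(\lambda h^d)^a}\Big)\mu(B)^a .
\]
As $\zeta\ge a(d+t)$, \eqref{H3} follows. For $\mathcal H_s$, with $r=\rho(x,z)$, the difference is $O(r+\Delta\min(1,r/h))$. This is $O(r^\alpha)$ because $\Delta\le h^\alpha$.

\emph{Margin.} We have $8|\eta_\sigma-1/2|=\Delta v^{\omega_1}+u^\omega$. Let $W$ be the set where this quantity is at most $y\le1$. If $y<\Delta$, then $W$ lies in $\{v\le(y/\Delta)^{1/\omega_1}\}$, a subset of the slab of volume $O(\ell(y/\Delta)^{1/\omega_1})$. By \eqref{eq:m} and \eqref{eq:ell},
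\[
\mu(W)\lesssim\lambda\ell\,(y/\Delta)^{(m_1+1)/\omega_1}\le y^\beta .
\]
If $y\ge\Delta$, put $r=y^{1/\omega}$. Then $W\subset\{x_1\le\ell+r\}$. Using $\lambda r\le\lambda^{1+1/m}+r^{m+1}$,
\[
\mu(W)\lesssim\lambda(\ell+r)+r^{m+1}\lesssim\lambda\ell+y^{(m+1)/\omega}\lesssim y^\beta .
\]
The case $y>1$ is trivial. This proves \eqref{H2}.

\emph{Doubling.} Let $\vartheta=1/m$. Then $\lambda\asymp\ell^m$, so $p(x)\asymp v(x)^{m_1}(\ell+x_1)^m$. We claim that for $x\in\X$ and $0<r\le\sqrt d$,
\begin{equation}\label{eq:ballmass}
\mu(B(x,r))\asymp r^d\,\min\{1,v(x)+r/h\}^{m_1}\,(\ell+x_1+r)^m .
\end{equation}
The upper bound holds because $v$ is $8/h$-Lipschitz.

For the lower bound, take the cube $x+\frac r{2\sqrt d}(\X-x)\subset B(x,r)$, and let $R$ be its half with the larger first coordinates. Then $R$ has volume $\asymp r^d$, and $z_1\gtrsim x_1+r$ for $z\in R$. For $0<\tau\le1/8$, the part of $R$ within distance $\tau\min(r,h)$ of the spheres $\partial B_i$ has volume $O(\tau r^d)$. Indeed, if $r\le h$, then $O(1)$ spheres contribute $O(\tau r^d)$ each. If $r>h$, then $O((r/h)^d)$ spheres contribute $O(\tau h^d)$ each.

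Taking for $\tau$ a small constant, we get $v\gtrsim\min(1,r/h)$ on at least half of $R$. This suffices if $v(x)\le16r/h$. Otherwise $v\ge v(x)/2$ on all of $R$, which suffices as well. So \eqref{eq:ballmass} holds. Its right side changes by a bounded factor when $r$ is halved. For $r>\sqrt d$, it also gives $\mu(B(x,r/2))\gtrsim1$. This proves \eqref{H4}.
\end{proof}

\subsection{The testing argument}

We use Assouad's method, as \citet{at} do in the passive case.

\begin{proposition}\label{prop:lower}
Under \eqref{eq:m} and \eqref{eq:constraints}, any class $\mathcal P$ that contains the distributions $P_\sigma$ for all $h$ and $\sigma$ satisfies
\begin{equation}\label{eq:lower}
\mathcal M_{n,w}(\mathcal P)\gtrsim n^{-\frac{\zeta+t+t\vartheta}{2\zeta+d-t\vartheta}}+w^{-\frac{\zeta+t+t\vartheta}{2\zeta+d+t}},
\end{equation}
even if the learner knows $P_X$.
\end{proposition}

\begin{proof}
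Fix $h$ and a learner. Let $\mathbb P_\sigma$ be the joint law, under $P_\sigma$, of the pool, the learner's internal randomness and the revealed labels. Let $N_i$ be the number of labels revealed in $B_i$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed.

The marginal does not depend on $\sigma$. The functions $\eta_\sigma$ and $\eta_{\sigma^i}$ differ only on $B_i$, by at most $\Delta/4$, and take values in $[1/4,3/4]$. By the chain rule,
\[
\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\le\tfrac13\Delta^2\,\E_\sigma N_i .
\]
Only pool points can be labeled, so
\[
\sum_i\E_\sigma N_i\le\bar N:=\min\Big\{n,\ w\,\mu\Big(\bigcup_iB_i\Big)\Big\},\qquad \mu\Big(\bigcup_iB_i\Big)\lesssim\lambda\ell .
\]
Suppose that $\Delta^2\bar N\le M$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ over $\sigma$ and $i$ is at most $\sqrt{1/6}<1/2$.

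For any classifier, the excess risks on $B_i$ under $P_\sigma$ and under $P_{\sigma^i}$ add up to
\[
V=\int_{B_i}|2\eta_\sigma-1|\,d\mu\asymp\Delta\lambda h^d .
\]
The learner's two expected excess risks on $B_i$ therefore add up to at least $V(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}))$. Summing over $i$ and averaging over $\sigma$,
\[
\max_\sigma\E_\sigma\mathcal E(\widehat f_{n,w})\ge MV/4\asymp h^{\zeta+t+t\vartheta}.
\]
For a small constant $c$, the condition $\Delta^2\bar N\le M$ holds if $n\le ch^{-(2\zeta+d-t\vartheta)}$, and also if $w\le ch^{-(2\zeta+d+t)}$. Note that $2\zeta+d-t\vartheta>0$, since $t\vartheta\le1$. Choosing in turn the largest $h=2^{-j}\le1/2$ that satisfies each condition gives the two terms of \eqref{eq:lower}.
\end{proof}

\subsection{Choice of the parameters}

By Lemma~\ref{lem:member}, Proposition~\ref{prop:lower} applies to each class once its constants are large enough. It remains to choose $t$, $\vartheta$ and $\zeta$.

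\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:holder}]
For $b\in\{\beta,\beta^*\}$, take $t=s$, $\vartheta=0$ and $\zeta=s/b$. The second condition in \eqref{eq:constraints} is $b\ge\beta$. The third is $b\le\beta^*$, in both classes. The right side of \eqref{eq:lower} is $\psi_{n,w}(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
For part~2, keep $t=s$ and $\zeta=s/b$, and take $\vartheta=1/m$. Conditions \eqref{eq:constraints} still hold. As $m\to\infty$, the exponents in \eqref{eq:lower} tend to those of $\psi_{n,w}(b)$. For large $m$ they exceed them by a factor of at most $1+\delta$, which gives the lower bound. The upper bound follows from $\mathcal P'_s\subset\mathcal P_s$.

For part~1, take
\[
\vartheta=\frac1m,\qquad t=\frac{\alpha\beta}{1+\vartheta-a\beta},\qquad\zeta=a(d+t),
\]
so that $t(1+\vartheta)=\zeta\beta$. As $m\to\infty$, $t$ tends to $\alpha\beta/(1-a\beta)$, which exceeds $s$ exactly when $\beta>\beta^*$. Hence, for large $m$, we have $t\le m$, and \eqref{eq:constraints} holds both when $\beta>\beta^*$ and when $\alpha\beta\le1$. Finally,
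\[
\zeta+t+t\vartheta=\zeta(\beta+1),\qquad 2\zeta+d-t\vartheta=\zeta\Big(2+\frac d\alpha-\beta\Big),\qquad 2\zeta+d+t=\zeta\Big(2+\frac d\alpha\Big).
\]
Substituting these values in \eqref{eq:lower} gives the stated bound.
\end{proof}

\end{document}
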